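# Harmonic Traps and Random Restarts in the Generalized Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the generalized matrix factor model (GMFM) is locally concave at the truth, and it is maximized in practice by alternating updates from several random starts. This article asks what these restarts have to overcome and how many are needed. We show that a nonlinear link creates local maxima that fit harmonics of the signal and whose loadings are asymptotically orthogonal to the true ones. They occur in correctly specified Poisson models with symmetrically distributed parameters, for any numbers of factors, and they persist when the loss is arbitrarily close to quadratic. A two-by-two logit model has unboundedly many of them. We then prove that one random start reaches the global maximizer with probability bounded away from zero, for every exponential family. In the Poisson and logit designs it is also trapped with probability bounded away from zero. There, the computed estimator is consistent if and only if the number of restarts diverges, however slowly. For the one-factor Poisson model with signal size $\epsilon\to0$, the failure probability is asymptotic to an explicit constant times $\epsilon^{(1+\sqrt5)/2}$.

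## 1 Introduction

Matrix sequences with count or binary entries are common in economics and network analysis. The GMFM of Kong and Zhang (2024) lets the distribution of each entry $x_{ijt}$ depend on the index
$$\pi_{ijt}=r_i'F_tc_j,\qquad i\le p_1,\quad j\le p_2,\quad t\le T,\tag{1}$$
where $r_i\in\mathbb R^{k_1}$ and $c_j\in\mathbb R^{k_2}$ are loadings and $F_t$ is a factor matrix. They construct a penalty that makes the likelihood locally concave at the truth, and derive limit distributions for the global maximizer. To compute it, they follow Liu et al. (2023) and alternate over the parameter blocks from an unspecified number of random starts. This leaves a question: *are the restarts necessary, and how many are enough?*

Two lines of work suggest that one start should do. For two-way arrays, Zhu et al. (2018) showed that a convex loss with a low-rank minimizer and curvature ratio at most $1.5$ has no spurious local minima in balanced factored form. For positive semidefinite matrices, Zhang (2022) showed that a sufficiently large fitted rank removes them at any curvature ratio. For three-way arrays, Frandsen and Ge (2020) proved that regularized least squares for an exact Tucker decomposition has no spurious local minima. Thus neither mild nonlinearity nor a third index causes trouble by itself, and the GMFM combines the two.

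Existing guarantees for nonlinear factor likelihoods avoid the question by starting near the truth. Examples are Wang and Li (2020) and Han et al. (2022) for tensors, and Huang and Gu (2026) for vector factor models. Random starts have been analyzed in other models, such as generalized rank-one matrix sensing (Chandrasekher et al., 2022) and small orthogonally decomposable tensors (Hu et al., 2025). To our knowledge, there is no such result for the GMFM.

The obstruction is visible in the Poisson model, whose mean is $e^\pi=\sinh\pi+\cosh\pi$. The second term is unchanged when the sign of $r_i$, $c_j$ or $F_t$ is reversed. A fit built from even functions of the true parameters sees only this term. With three indices, each update depends on the *product* of the odd parts of the other two blocks, so small odd parts die out.

Our first contribution turns this observation into local maxima of the sample likelihood. Their distance in log-likelihood from both the null fit and the truth is of order $p_1p_2T$. They exist for curvature ratios arbitrarily close to one and for arbitrarily large fitted ranks. The second contribution is a two-sided theorem for random starts, which answers the question above. The third is the exact weak-signal asymptotics of the failure probability.

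Some ingredients are classical. Nonlinearity produces extra "difficulty factors" in linear factor analysis (McDonald and Ahlawat, 1974), although here the link is correctly specified. Every component of an orthogonally decomposable tensor attracts power-type iterations superlinearly (Zhang and Golub, 2001; Anandkumar et al., 2014; Espig and Khachatryan, 2015), and this is the source of our Fibonacci recursion. Unlike the noise-induced maxima counted by Ben Arous et al. (2019), ours survive when the noise is removed.

Section 2 gives the set up, Section 3 presents the results and Section 4 concludes. The proofs are in the Supplementary Material below.

## 2 Methodology and Set Up

### 2.1 Methodology

Given the parameters, the $x_{ijt}$ are independent, with density $\exp\{x\pi^0_{ijt}-b(\pi^0_{ijt})\}$ with respect to a fixed measure. The superscript $0$ marks true values. The log-likelihood is
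$$L(\pi)=\sum_{i,j,t}\{x_{ijt}\pi_{ijt}-b(\pi_{ijt})\}.$$
An array has *rank at most $(l_1,l_2)$* if $\pi_{ijt}=u_i'W_tv_j$ with $u_i\in\mathbb R^{l_1}$ and $v_j\in\mathbb R^{l_2}$. The matrices with rows $u_i'$ and $v_j'$ are $U$ and $V$. We maximize $L$ over such arrays.

The penalty of Kong and Zhang (2024) is nonpositive and vanishes at the normalized representation of an array. Every local maximizer found below is therefore also a local maximizer of their penalized objective, whatever the multipliers.

**Algorithm 1.**

- Step 1 (Initialization). Draw all entries of $u_i$ and $W_t$ independently from $\mathcal N(0,1)$.
- Step 2 (Updating). Maximize $L$ over $V$, then over $U$, then over $W$, and iterate.
- Step 3 (Repetition). Make $N$ independent runs and keep a limit point of the run with the largest limiting likelihood.

This is their two-stage alternating maximization with Gaussian starts. With one variable type, their correction step does not move a stationary point, so we omit it.

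We write $\operatorname{ave}$ for an average over indices, $\langle\pi,\pi'\rangle=\operatorname{ave}\pi_{ijt}\pi'_{ijt}$, $\|\cdot\|$ for the root mean square, and $|\cdot|$ for the Euclidean or Frobenius norm. Let
$$B(y)=b(y)-b(0)-b'(0)y,\qquad M=B'(\pi^0),\qquad e=x-b'(\pi^0).$$
The scaled gain over the null fit is
$$\mathcal L(\pi)=\frac{L(\pi)-L(0)}{p_1p_2T}=\langle M+e,\pi\rangle-\operatorname{ave}B(\pi).$$
Let $\operatorname{cc}(U,V)$ be the sum of the *largest* uncentered canonical correlations of $U$ with the true row loadings $R^0$ and of $V$ with the true column loadings $C^0$. Limits are taken as $\min(p_1,p_2,T)\to\infty$, and w.p.a.1 means with probability approaching one. The letter $K$ denotes constants free of the dimensions.

### 2.2 Set Up Assumptions

We allow two parameter spaces. In the *general* case, $(r,c,F)$ ranges over $\mathbb R^{k_1}\times\mathbb R^{k_2}\times\mathbb R^{k_1\times k_2}$. In the *cyclic* case, $r,c,f\in\mathbb C$ and $\pi^0=\operatorname{Re}(rfc)$. The latter is (1) with $k_1=k_2=2$ and
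$$F=\begin{pmatrix}\operatorname{Re}f&-\operatorname{Im}f\\-\operatorname{Im}f&-\operatorname{Re}f\end{pmatrix}.$$
It describes a common cycle with row and column phase lags. We identify $F$ with $f$ in that case.

**Assumption 1.** The $r_i^0$, $c_j^0$ and $F_t^0$ lie in fixed closed balls $\mathcal X_1,\mathcal X_2,\mathcal X_3$ centered at the origin. Their empirical distributions $\hat\nu_a$ converge weakly to absolutely continuous laws $\nu_a$, $a=1,2,3$.

**Assumption 2.** On $\mathcal X_1\times\mathcal X_2\times\mathcal X_3$ we have $|\pi^0|<D$, where $[-D,D]$ is interior to the natural parameter space. In $L$, the function $b$ is continued outside $[-D,D]$ by its second-order Taylor polynomials at $\pm D$.

Assumption 1 holds almost surely for bounded stationary ergodic draws with densities. Assumption 2 changes neither the model nor its likelihood on $[-D,D]$. It gives the curvature condition $0<b_L\le b''\le b_U$ of Kong and Zhang (2024) on the whole line, and makes $b''$ Lipschitz. Proposition 2 shows that the continuation is not the cause of our local maxima.

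The negative results concern two designs. In both, the support of each $\nu_a$ contains a neighborhood of the origin.

**Design P (Poisson).** The parameter space is general, $b(y)=e^y$, and each $\nu_a$ is symmetric about the origin. Put $m=2$ and $G=\{\pm1\}$.

**Design B (Logit).** The parameter space is cyclic, $b(y)=\log(1+e^y)$, and each $\nu_a$ is rotation invariant. Fix an odd $m\ge3$ and let $G$ be the group of $m$th roots of unity.

All errors are measured by
$$\eta=\|e\|_\vee+\sum_{a=1}^3\mathcal W_2(\hat\nu_a,\nu_a),\qquad \|e\|_\vee=\sup_{\|u\|=\|v\|=\|w\|=1}\langle e,u\otimes v\otimes w\rangle,$$
where $\mathcal W_2$ is the Wasserstein distance. An $n\times n'$ matrix $E$ with independent centered entries and bounded fourth moments satisfies
$$\mathbb E\,|E|_{\rm op}^4\le\mathbb E|EE'|^2\le K(nn'^2+n^2n').\tag{2}$$
Applying this to an unfolding of $e$ gives $\eta=o_p(1)$.

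## 3 Asymptotic Theory

Assumptions 1 and 2 are in force throughout.

### 3.1 Harmonic local maxima

In Designs P and B, define the *harmonic part* of the mean by
$$h(r,c,F)=m^{-1}\sum_{\zeta\in G}M(\zeta r,c,F).$$
In Design P it equals $\cosh\pi^0-1$. The best population fit to $h$ has gain
$$\Gamma(l_1,l_2)=\sup\ \mathbb E\{h\pi-B(\pi)\}.\tag{3}$$
Here $(r,c,F)\sim\nu_1\otimes\nu_2\otimes\nu_3$, and the supremum is over square integrable $\pi=u(r)'W(F)v(c)$ with $u\in\mathbb R^{l_1}$ and $v\in\mathbb R^{l_2}$. It is zero if $l_1l_2=0$. Call $(l_1,l_2)$ *saturated* if
$$g=\Gamma(l_1,l_2)-\max\{\Gamma(l_1-1,l_2),\Gamma(l_1,l_2-1)\}>0.$$

**Proposition 1** (Saturation). *In Design P, the true pair $(k_1,k_2)$ is saturated, and there are saturated pairs with $\min(l_1,l_2)$ arbitrarily large. In Design B, the true pair $(2,2)$ is saturated for every odd $m\ge3$, and $\Gamma(2,2)\to0$ as $m\to\infty$.*

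**Theorem 1** (Harmonic Local Maxima). *In Design P or B, let $(l_1,l_2)$ be saturated and write $\Gamma=\Gamma(l_1,l_2)$. There are $\eta_0,K>0$ such that, whenever $\eta\le\eta_0$, the likelihood has a local maximizer $\tilde\pi$ of rank exactly $(l_1,l_2)$ with*
$$\operatorname{cc}(\tilde U,\tilde V)\le K\eta,\qquad|\mathcal L(\tilde\pi)-\Gamma|\le K\eta,\qquad\mathcal L(\pi^0)-\mathcal L(\tilde\pi)\ge\tfrac12b_L\|\pi^0\|^2-K\eta.$$

The theorem is deterministic given $\eta$. It therefore also applies to dependent noise, and to parameter distributions that are only close to symmetric. In Design B, the values $\Gamma(2,2)$ are positive and tend to zero with $m$, so infinitely many are distinct. This gives the following corollary.

**Corollary 1.** *In Design B, for every $n$, the likelihood with the true numbers of factors has w.p.a.1 at least $n$ local maximizers whose gains converge to distinct positive limits.*

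**Proposition 2** (Nearly Quadratic Loss). *In Design P or B with the true numbers of factors, replace $F_t^0$ by $\epsilon F_t^0$ and $D$ by $\epsilon D$. Suppose that $\max(p_1,p_2,T)$ is bounded by a power of $\min(p_1,p_2,T)$. Then $b_U/b_L=1+O(\epsilon)$. For every small fixed $\epsilon$, w.p.a.1,*
$$\max_{i,j,t}|\tilde\pi_{ijt}|\le K\epsilon^m<\epsilon D,$$
*with $K$ free of $\epsilon$. In particular, $\tilde\pi$ is a local maximizer of the unmodified Poisson or logit likelihood.*

Thus no condition of the form $b_U/b_L\le1+\delta$ excludes spurious maxima in the GMFM, in contrast with the two-way case.

### 3.2 The number of restarts

A run *succeeds* if its fitted arrays converge to the global maximizer $\hat\pi$ of $L$. For the true numbers of factors, Lemma B.1 shows that w.p.a.1 $\hat\pi$ is unique and $\|\hat\pi-\pi^0\|\le K\eta$.

A run is *trapped* if, along its iterations,
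$$\limsup\operatorname{cc}(U,V)\le K\eta\qquad\text{and}\qquad\Gamma/2\le\lim\mathcal L(\pi)\le\Gamma+K\eta,$$
where $K$ is the constant supplied by Lemma A.3. Let $q_s$ and $q_f$ be the conditional probabilities, given the data, that one run succeeds and that it is trapped.

**Theorem 2** (Random Starts).

*(a) For every exponential family, with the true numbers of factors, $1/q_s=O_p(1)$.*

*(b) In Design P or B, with any saturated pair of fitted ranks, $1/q_f=O_p(1)$.*

*(c) For the Gaussian family, with the true numbers of factors, $q_s\to1$ in probability.*

Part (a) requires no symmetry and no bound on $b_U/b_L$. The probability that no run succeeds is $\mathbb E(1-q_s)^N$, and the probability that all runs are trapped is $\mathbb Eq_f^N$. We obtain the following answer to our question.

**Corollary 2.** *Use the true numbers of factors. If $N\to\infty$ at any rate, Algorithm 1 returns $\hat\pi$ w.p.a.1. In Designs P and B, its estimates of the loading spaces are consistent if and only if $N\to\infty$. In the linear model, $N=1$ suffices.*

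### 3.3 The failure probability for weak signals

Consider Design P with $k_1=k_2=1$ and $\pi^0_{ijt}=\epsilon r_i^0f_t^0c_j^0$, keeping the laws $\nu_a$ and the constant $D$ fixed. Let $\mu_{a,d}$ be the $d$th moment of $\nu_a$, and put
$$\kappa=\frac12\prod_{a=1}^3\Big(\frac{\mu_{a,4}}{\mu_{a,2}}\Big)^{1/2},\qquad\varphi=\frac{1+\sqrt5}2.$$

**Theorem 3** (Exact Failure Probability). *As $\epsilon\to0$, both $\liminf\mathbb Eq_f$ and $\limsup\mathbb E(1-q_s)$, taken over the dimensions, equal*
$$\{1+o(1)\}\,\frac{2}{\pi\cos\{\pi/(2\varphi)\}}\,(\kappa\epsilon)^{\varphi}.\tag{4}$$

In (4), $\pi$ is the circle constant and the numerical prefactor is about $1.13$. To leading order, the harmonic trap accounts for all failures. The failure probability vanishes more slowly than $\epsilon^2$, although the harmonic fit captures only a fraction of order $\epsilon^2$ of the attainable likelihood gain.

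## 4 Conclusion

A nonlinear link and a matrix factor structure together create local maxima at harmonics of the signal. Random starts are trapped near them with non-vanishing probability, and any diverging number of restarts overcomes them.

The results have limits. The constants in Theorem 2 are not explicit and may be very large. The negative results need approximately symmetric loadings, so they do not cover the positive loadings simulated by Kong and Zhang (2024). We have not treated mixed variable types or their minorization maximization algorithm.

## Supplementary Material

We call $U$ *orthonormal* if $\operatorname{ave}u_iu_i'=\mathbb I$, and likewise $V$. Let $\sigma(\pi)$ be the smaller of the $l_1$th singular value of the row unfolding and the $l_2$th singular value of the column unfolding, divided by $\sqrt{p_1p_2T}$. For arrays of bounded rank, $|\langle e,\pi\rangle|\le K\eta\|\pi\|$.

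Each update maximizes the strongly concave function $\mathcal L$ over a linear space of arrays, which we call a *block space*. Invertible changes of basis in the parameters do not affect the fitted arrays.

### Appendix A. Proofs for Section 3.1

Define
$$\omega(U)=\sup_\psi|\operatorname{ave}_i\psi(r_i^0)u_i|,$$
where $\psi$ ranges over the 1-Lipschitz functions on $\mathcal X_1$ with $\sum_{\zeta\in G}\psi(\zeta r)=0$ for all $r$. These functions are uniformly bounded. Define $\omega(V)$ and $\omega(W)$ in the same way. The coordinates of $r$ and $c$ are such test functions. Hence $\operatorname{cc}(U,V)\le K\{\omega(U)+\omega(V)\}$ for orthonormal $U,V$ and small $\eta$.

Since
$$\pi^0(\zeta r,c,F)=\pi^0(r,\zeta c,F)=\pi^0(r,c,\zeta F),$$
the function $h$ is $G$-invariant in each argument, and $M^\perp=M-h$ has zero $G$-sum in each argument. Put $\mathcal L_h(\pi)=\langle h,\pi\rangle-\operatorname{ave}B(\pi)$. If $\pi$ has an orthonormal row loading matrix $U$, then
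$$|\mathcal L(\pi)-\mathcal L_h(\pi)|\le K\{\omega(U)+\eta\}\|\pi\|,\tag{5}$$
and the same holds with $V$ in place of $U$.

**Lemma A.1.** *For orthonormal $U$ and $V$, the updated $W$ satisfies*
$$\omega(W)\le K\{\omega(U)\omega(V)+\eta\}.$$
*The analogous bound holds for the update of $V$ when $U$ is orthonormal and $\operatorname{ave}W_t'W_t=\mathbb I$. It holds for the update of $U$ when $V$ is orthonormal and $\operatorname{ave}W_tW_t'=\mathbb I$.*

*Proof.* The function $A(W)=\operatorname{ave}_{ij}B(u_i'Wv_j)$ is $b_L$-strongly convex. Thus $\Phi=(\nabla A)^{-1}$ is $b_L^{-1}$-Lipschitz, and $\Phi(0)=0$. The update is
$$W_t=\Phi\{s^h(F_t^0)+s^\perp(F_t^0)+s_t^e\},\tag{6}$$
where the three terms are the averages over $i,j$ of $u_iv_j'$ multiplied by $h$, $M^\perp$ and $e$. We have $\|s^e\|\le K\eta$.

Fix $F$ and a coordinate $u$ of $U$. The function $c\mapsto\operatorname{ave}_iM^\perp(r_i^0,c,F)u_i$ has zero $G$-sum. Its gradient is at most $K\omega(U)$, because $r\mapsto\partial_cM^\perp$ is Lipschitz and has zero $G$-sum. Hence $\sup|s^\perp|\le K\omega(U)\omega(V)$.

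Finally, $\Phi\circ s^h$ is $G$-invariant, bounded and $K$-Lipschitz. Its product with any test function $\psi$ has $\nu_3$-mean zero, so its $\hat\nu_3$-mean is at most $K\eta$. This proves the bound. For the other two blocks, the stated normalizations make the regressors orthonormal, and the same proof applies. ∎

**Lemma A.2.** *The supremum (3) is attained at $G$-invariant functions $u^*,v^*,W^*$, which can be taken odd in Design B. The maximum of $\mathcal L_h$ over arrays of rank at most $(l_1,l_2)$ is within $K\eta$ of $\Gamma(l_1,l_2)$.*

*Proof.* Fits with nonnegative gain are bounded in $L^2$. Take a maximizing sequence with orthonormal $u,v$ and bounded $W$, and pass to weak limits. The products converge weakly, since the factors depend on separate variables. The objective is concave and continuous, so the limit is a maximizer.

Averaging each factor over $G$ preserves the rank bound and, by convexity of $B$, does not lower the gain. In Design B, $h$ is odd in each argument and $B$ is even. The same argument therefore allows each factor to be replaced by its odd part.

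Couple a uniform index $i$ with $r\sim\nu_1$ so that $\mathbb E|r_i^0-r|^2\le\eta^2$. Do the same independently for $j$ and $t$. Taking conditional expectations of each factor carries a population fit to an array, and an array to a population fit. By Jensen's inequality the mean of $B$ does not increase. The linear term changes by at most $K\eta$, because $h$ is Lipschitz. ∎

Fix a saturated pair. There is $\sigma_0>0$ such that, for small $\eta$,
$$\mathcal L_h(\pi)\ge\Gamma-3g/4\quad\Longrightarrow\quad\sigma(\pi)\ge\sigma_0.\tag{7}$$
Indeed, such a $\pi$ is bounded, and it lies within $\sigma(\pi)$ of an array of rank at most $(l_1-1,l_2)$ or $(l_1,l_2-1)$. Since $\mathcal L_h$ is Lipschitz on bounded sets, Lemma A.2 gives
$$\Gamma-3g/4\le\Gamma-g+K\eta+K\sigma(\pi).$$

Write $\omega=\max\{\omega(U),\omega(V)\}$ and $\mathcal L^*(U,V)=\max_W\mathcal L$, and define
$$\mathcal T=\{(U,V)\text{ orthonormal}:\ \omega\le\delta,\ \ \mathcal L^*(U,V)\ge\Gamma-g/2\}.$$
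A *sweep* updates $W$, then $V$, then $U$.

**Lemma A.3.** *For a small fixed $\delta$ and all sufficiently small $\eta$, a sweep maps $\mathcal T$ into itself, and the new value of $\omega$ is at most $\omega/2+K\eta$. A run that enters $\mathcal T$ is trapped.*

*Proof.* The gain never decreases, and fits with nonnegative gain are bounded. By (5) and (7), each array in the sweep has $\sigma\ge\sigma_0$ provided one of its orthonormal loading matrices has $\omega(\cdot)\le\delta$.

Lemma A.1 first gives $\omega(W)\le K(\omega^2+\eta)$. Normalizing $W$ costs a factor of at most $\sigma_0^{-1}$, so the updated $V$ obeys a bound of the same form. The new array still has the row loadings $U$, hence $\sigma\ge\sigma_0$. Orthonormalizing the new $V$ and renormalizing $W$ therefore cost bounded factors, and $\omega(V)\le K(\omega^2+\eta)\le\delta$. The same argument applies to the update of $U$, now using $V$ in (5).

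The constants do not depend on $\delta$, so we may take $K\delta\le1/2$. Iteration gives $\limsup\omega\le2K\eta$. The bounds on the limiting gain follow from (5), Lemma A.2 and $g\le\Gamma$. ∎

**Proof of Theorem 1.** Take $u^*,v^*$ orthonormal, and carry the population maximizer to an array as in Lemma A.2. This array has $\mathcal L_h\ge\Gamma-K\eta$. Since $\mathbb E\psi(r)u^*(r)=0$,
$$|\operatorname{ave}\psi(r_i^0)u_i|=|\mathbb E\{\psi(r_i^0)-\psi(r)\}u^*(r)|\le K\eta,$$
and similarly for $V$. The three factors are bounded in mean square, so by (7) orthonormalization costs a bounded factor. Thus $\mathcal T$ contains a point with $\mathcal L^*\ge\Gamma-K\eta$.

Let $\tilde\pi$ be the fit at a maximizer of $\mathcal L^*$ on the compact set $\mathcal T$. A sweep stays in $\mathcal T$ and cannot increase the gain. By strict concavity, no step of it changes $\tilde\pi$. Lemma A.3 then gives $\omega\le2K\eta<\delta$.

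Since $\sigma(\tilde\pi)\ge\sigma_0$, nearby arrays of rank at most $(l_1,l_2)$ have nearby loading spaces, and so have $\omega<\delta$. Each of them either has loadings in $\mathcal T$ or has gain below $\Gamma-g/2$. Hence $\tilde\pi$ is a local maximizer.

The first two bounds follow from $\omega\le2K\eta$, (5) and Lemma A.2. For any $\pi$ of bounded rank and $\Delta=\pi-\pi^0$, Taylor's formula gives
$$\tfrac12b_L\|\Delta\|^2-K\eta\|\Delta\|\le\mathcal L(\pi^0)-\mathcal L(\pi)\le\tfrac12b_U\|\Delta\|^2+K\eta\|\Delta\|.\tag{8}$$
Together with $|\langle\tilde\pi,\pi^0\rangle|\le K\eta$, this gives the third bound. ∎

**Proof of Proposition 1.** Put $z=r'Fc$ in Design P and $z=rfc$ in Design B. Averaging the Taylor series of $M$ over $G$ gives
$$h=a_m\operatorname{Re}(z^m)+O(|z|^{m+1}),\qquad a_m\ne0.\tag{9}$$
In Design B this uses $M=\frac12\tanh(\pi^0/2)$, whose odd Taylor coefficients are all nonzero. Thus $h\ne0$ in $L^2$, and $\Gamma(1,1)>0$.

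Suppose that $\Gamma(k_1,k_2)=\Gamma(k_1-1,k_2)$; the column case is symmetric. Let $u'Wv$ be a maximizer for $(k_1-1,k_2)$, with redundant coordinates removed and $v$ orthonormal. Adding any term $a(r)w(F)'v(c)$ keeps the rank at most $(k_1,k_2)$. Optimality therefore gives
$$\mathbb E_c[\{h-B'(u'Wv)\}v]=0\quad\text{for almost all }(r,F).$$
Put $y=F'r$ in Design P and $y=rf$ in Design B. The vector $s(y)=\mathbb E_c(hv)$ depends only on $y$, and
$$W(F)'u(r)=H(y):=\Phi\{s(y)\},$$
where $\Phi$ inverts $\theta\mapsto\mathbb E\{B'(\theta'v)v\}$. The function $H$ is continuous and has the same zeros as $s$. It vanishes at the origin and is not identically zero.

For each coordinate $H_n$, every $k_1\times k_1$ matrix $[H_n\{y(r_a,F_{a'})\}]_{a,a'}$ is singular for almost all choices of the points. By continuity it is singular for all points of the supports.

In Design P, $s$ is analytic, so $H_n(y)\ne0$ for some $n$ and some arbitrarily small $y$. Let $\iota_a$ be the standard basis vectors, fix a small $\rho$, and take $r_a=\rho\iota_a$ and $F_a=\iota_ay'/\rho$. The matrix is then $H_n(y)\mathbb I$, a contradiction.

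In Design B, $H$ is odd. Choose points of the supports with $H_n(r_0f_0)\ne0$. By oddness, $H_n(e^{\mathrm i\theta}r_0f_0)=0$ for some $\theta$. The points $r_0,e^{\mathrm i\theta}r_0$ and $f_0,e^{-\mathrm i\theta}f_0$ give a triangular matrix with nonzero diagonal, again a contradiction. Moreover, $h$ is a Riemann sum of a Lipschitz function with zero mean on the circle. Hence $\Gamma\le\sup h^2/(2b_L)\to0$ as $m\to\infty$.

It remains to find large saturated pairs in Design P. Without a rank constraint, (3) is maximized by $\pi^*=\log\cosh\pi^0$. The loss of gain at any $\pi$ is comparable to $\|\pi-\pi^*\|^2$. The function $\log\cosh(xy)$ has infinite rank near the origin, since its Taylor coefficient matrix is diagonal with infinitely many nonzero entries. Thus $\pi^*$ has infinite row and column rank.

For each $n$, the Eckart–Young theorem therefore gives an $l$ with
$$\Gamma(l,l)>\sup_{l'}\max\{\Gamma(n,l'),\Gamma(l',n)\}.$$
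A minimal pair with the same value as $(l,l)$ is saturated, and both of its entries exceed $n$. ∎

**Proof of Proposition 2.** In this proof $K$ is free of $\epsilon$, and $o_p(1)$ refers to fixed $\epsilon$. Both $b_L$ and $b_U$ equal $b''(0)+O(\epsilon)$. By (9), $\epsilon^{-2m}\Gamma(l_1,l_2)$ converges to the value of (3) with $h=a_m\operatorname{Re}(z^m)$ and $B(y)=b''(0)y^2/2$. The proof of saturation applies to this problem unchanged, so $g\ge\epsilon^{2m}/K$.

We have $\mathcal L_h(\tilde\pi)=\Gamma+o_p(1)$ and $\sup|h|\le K\epsilon^m$. Hence $\|\tilde\pi\|\le K\epsilon^m$, and $\mathcal L_h$ is $K\epsilon^m$-Lipschitz on that ball. The argument for (7) gives $\sigma(\tilde\pi)\ge\epsilon^m/K$ w.p.a.1.

Each block of $\tilde\pi$ is its own update. In (6), $\sup|s^h|\le K\epsilon^m$ and $\sup|s^\perp|=o_p(1)$. We claim that $\max_t|s_t^e|=o_p(1)$.

By the analogues of (6), $\tilde U$ and $\tilde V$ are within $o_p(1)$ in root mean square of functions of $r_i^0$ and $c_j^0$. These functions belong to a fixed bounded set of Lipschitz functions. Replace them by members $u,v$ of a finite uniform $\tau$-net. This changes $s_t^e$ by at most
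$$K\{\tau+o_p(1)\}(\operatorname{ave}_{ij}e_{ijt}^2)^{1/2}.$$
The averages over $i,j$ of $e_{ijt}u(r_i^0)v(c_j^0)'$ and of $e_{ijt}^2-\mathbb Ee_{ijt}^2$ have $q$th moments $O\{(p_1p_2)^{-q/2}\}$ for every $q\ge 2$. A union bound over $t$, followed by $\tau\to0$, proves the claim.

Thus $\max|\tilde W_t|\le K\epsilon^m$ w.p.a.1. The same argument bounds the rows of the orthonormal $\tilde U$ and $\tilde V$ by $K\epsilon^m/\sigma(\tilde\pi)\le K$. ∎

### Appendix B. Proofs for Section 3.2

**Lemma B.1.** *Use the true numbers of factors. There is $\vartheta>0$ such that the following holds w.p.a.1. The maximizer $\hat\pi$ is unique, and $\|\hat\pi-\pi^0\|\le K\eta$. A run succeeds if, before some update of $W$, all principal angles of $U$ with $R^0$ and of $V$ with $C^0$ are at most $\vartheta$. The constant $\vartheta$ depends only on the ranks, $b_U/b_L$ and the limit of $\|\pi^0\|/\sigma(\pi^0)$.*

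*Proof.* By Assumption 1, $\sigma^0=\sigma(\pi^0)$ has a positive limit. Let $S(\pi)=x-b'(\pi)$, and call $\pi$ *stationary* if $S(\pi)$ is orthogonal to its three block spaces.

Let $\pi_1,\pi_2$ be stationary and within $\rho\sigma^0$ of $\pi^0$, where $\rho\le1/2$. Put $\Delta=\pi_2-\pi_1$. Let $P_a,Q_a$ project onto the loading spaces of $\pi_a$, and put $E_1=P_2-P_1$ and $E_2=Q_2-Q_1$. Since $(\mathbb I-P_2)\pi_1=-(\mathbb I-P_2)\Delta$, and likewise for columns, $E_1$ and $E_2$ have operator norm at most $2\|\Delta\|/\sigma^0$. Expanding $\pi_2=P_2(\pi_1+\Delta)Q_2$ slice by slice gives
$$\Delta=(P_1\Delta Q_1+E_1\pi_1+\pi_1E_2)+(E_1\pi_1E_2+E_1\Delta Q_2+P_1\Delta E_2).$$
The first three terms lie in the block spaces of $\pi_1$. The remainder has bounded rank and norm at most $K\|\Delta\|^2/\sigma^0$. The same holds with $\pi_1$ and $\pi_2$ exchanged. As $\|S(\pi_a)\|_\vee\le\eta+b_U\rho\sigma^0$,
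$$b_L\|\Delta\|^2\le\langle S(\pi_1)-S(\pi_2),\Delta\rangle\le K(\eta/\sigma^0+b_U\rho)\|\Delta\|^2.$$
For small $\rho$, the ball thus contains at most one stationary point. By (8), every global maximizer lies within $K\eta$ of $\pi^0$, so $\hat\pi$ is that point.

If the angles are at most $\vartheta$, the projection of $\pi^0$ onto the spans of $U$ and $V$ is within $2\vartheta\|\pi^0\|$ of $\pi^0$. By monotonicity and (8), all later iterates stay in the ball when $\vartheta$ is small. Each update raises $\mathcal L$ by at least $b_L/2$ times its squared length, so the steps tend to zero. The block spaces vary continuously in the ball. Every limit point is therefore stationary, and equals $\hat\pi$. ∎

We next allow a shifted start
$$u_i=z_i+p_1^{-1/2}a(r_i^0),\qquad W_t=Z_t+T^{-1/2}w(F_t^0),\tag{10}$$
where $z_i,Z_t$ are standard Gaussian and $a,w$ are fixed continuous functions. Put
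$$Y_{ij}=T^{-1/2}\sum_tM_{ijt}W_t,\qquad N_{ij}=T^{-1/2}\sum_te_{ijt}W_t,\qquad n_j=p_1^{-1/2}\sum_iN_{ij}'u_i,$$
$$\bar v_j=p_1^{-1/2}\sum_iY_{ij}'u_i+n_j,\qquad\bar u_i=\operatorname{ave}_jY_{ij}\bar v_j.$$

**Lemma B.2.** *Up to positive scalars, the first two updates equal $\bar v$ and $\bar u$ plus errors of root mean square $o_p(1)$.*

*Proof.* For regressors $y$ with Gram matrix $\Sigma$, the solution $\theta$ of $\operatorname{ave}B'(y'\theta)y=s$ satisfies
$$|\theta|\le\frac{|s|}{b_L\lambda_{\min}(\Sigma)},\qquad|b''(0)\Sigma\theta-s|\le K|\theta|^2\operatorname{ave}|y|^3.\tag{11}$$
The variables $Y_{ij}$, $N_{ij}$ and $\bar v_j$ have bounded moments of every order.

In the first update, $y=W_t'u_i$, $\Sigma=l_1\mathbb I+o_p(1)$ and $s=(p_1T)^{-1/2}\bar v_j$. By (11), the rescaled update $v$ equals $\bar v+o_p(1)$ in every empirical $L^q$ norm. Given the start, the $n_j$ are independent and centered, and w.p.a.1 their variances are bounded below. Hence $\|v\|$ is bounded away from zero w.p.a.1.

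In the second update, $y=W_tv_j$, $\Sigma=\|v\|^2\mathbb I+o_p(1)$ and
$$s=T^{-1/2}\operatorname{ave}_j(Y_{ij}+N_{ij})v_j.$$
Given $W$, inequality (2) shows that each coordinate of $(N_{ij})$, as a $p_1\times p_2$ matrix, has operator norm $o_p(\sqrt{p_1p_2})$. Its contribution is negligible, and (11) completes the proof. ∎

Call a degree $d\ge1$ *admissible* if $b^{(d+1)}(0)\ne0$.

**Lemma B.3.** *Let $u^*$ and $v^*$ be $L^2$ limits of vector polynomials containing only admissible degrees, and let $\tau>0$. There are polynomials $u,v$ within $\tau$ of $u^*,v^*$ in $L^2$, and a shift (10), with the following property. With limiting probability at least $1-\tau$, the first two updates, suitably rescaled, are within $\tau$ of $(v(c_j^0))$ and $(u(r_i^0))$ in root mean square.*

*Proof.* Let $\mathcal S$ be the uniform closure, on $\mathcal X_1\times\mathcal X_2$, of the functions $\int M(\cdot,\cdot,F)w(F)\,d\nu_3$ with $w$ continuous and scalar. Suppose that a signed measure $\mu$ annihilates $\mathcal S$. The analytic function $F\mapsto\int M\,d\mu$ then vanishes $\nu_3$-almost everywhere, and hence identically. By the Hahn–Banach theorem, $\mathcal S$ contains all $F$-derivatives of $M$ at $F=0$.

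In the general case, these derivatives span all products of homogeneous polynomials in $r$ and in $c$ of the same admissible degree. In the cyclic case, they span the real and imaginary parts of $(rc)^n(\overline{rc})^{n'}$ with $n+n'$ admissible.

Choose approximating polynomials $u=\sum_\alpha u_\alpha$ and $v=\sum_\alpha v_\alpha$, decomposed over a common finite set of admissible degrees. In the cyclic case use bidegrees $(n,n')$, closed under conjugation; a prime still denotes plain transposition. After an arbitrarily small perturbation,
$$u_\alpha\ne0\qquad\text{and}\qquad\gamma_\alpha:=\int v_\alpha'v\,d\nu_2\ne0\qquad\text{for all }\alpha.$$
Indeed, $\gamma_\alpha$ is a polynomial in the coefficients of $v$. It is nonzero when $v\neq0$ consists only of the component $\alpha$ and its conjugate.

The kernel
$$\mathcal K(r,c)=\sum_\alpha u_\alpha(r)v_\alpha(c)'/\gamma_\alpha$$
is real and has entries in $\mathcal S$. The $u_\alpha$ are linearly independent in $L^2(\nu_1)$, so some polynomial $a$ satisfies $\int u_\alpha'a\,d\nu_1=\gamma_\alpha$ for all $\alpha$. By conjugate symmetry, we may replace $a$ by its real part. Then
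$$\int\mathcal K'a\,d\nu_1=v,\qquad\int\mathcal Kv\,d\nu_2=u.\tag{12}$$

Choose a matrix-valued $w$ for which $\int Mw\,d\nu_3$ is uniformly close to $\mathcal K$, and use the shift $(\lambda a,\lambda w)$. In the limit of large dimensions, the terms of $Y/\lambda$ and $\bar v/\lambda^2$ that involve $z$, $Z$ or $e$ have second moments $O(\lambda^{-2})$. By Assumption 1, the remaining terms converge to the corresponding integrals. For large $\lambda$, (12) and Markov's inequality show that $\bar v/\lambda^2$ and $\bar u/\lambda^3$ are close to $v$ and $u$ with the required probability. Apply Lemma B.2. ∎

**Proof of Theorem 2.** (a) Degree one is admissible. Apply Lemma B.3 with $u^*=r$ and $v^*=c$. For small $\tau$, Lemma B.1 shows that the shifted run succeeds with limiting probability at least $1-\tau$.

The shift (10) has squared Euclidean length at most a constant $\Lambda=\Lambda(\tau)$. Let $q_s'$ be the conditional success probability under the shift. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives $(q_s')^2\le e^{\Lambda}q_s$. Therefore
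$$\limsup P(q_s<e^{-\Lambda}/4)\le\limsup P(q_s'<1/2)\le2\tau.$$
Since $\tau$ is arbitrarily small, $1/q_s=O_p(1)$.

(b) Take the orthonormal $u^*,v^*$ from Lemma A.2. In Design P every degree is admissible, and polynomials without constant term are dense in $L^2$ because the laws have no atoms. In Design B the odd degrees are admissible, and $u^*,v^*$ are odd. So Lemma B.3 applies.

On its event, the Gram matrices of $U$ and $V$ are $\mathbb I+O(\tau)+o_p(1)$. The $G$-invariance of $u^*,v^*$ gives $\omega\le K\tau+o_p(1)$. Evaluating $\mathcal L$ at a continuous approximation of $W^*$ and using (5) gives $\mathcal L^*\ge\Gamma-K\tau-o_p(1)$. For small $\tau$, the run has thus entered $\mathcal T$. Lemma A.3 and the same change of measure prove the claim.

(c) Here $M=\pi^0$, and we use no shift. In Lemma B.2, $\bar u=R^0A_1$ and $C^{0\prime}\bar v/p_2=A_2$ for square matrices $A_1,A_2$. These converge in law to polynomials in the Gaussian limit of
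$$\Big(p_1^{-1/2}\sum_ir_i^0z_i',\ \ T^{-1/2}\sum_tF_t^0\otimes Z_t\Big).$$
Their determinants do not vanish identically on the support of that limit. Indeed, $\mathcal S$ is now finite dimensional, so (12) with $u=r$ and $v=c$ is attained exactly. Hence $A_1^{-1}$ and $A_2^{-1}$ are $O_p(1)$.

All updates are least squares fits. After orthonormalizing $U$ and $V$, the next update is $W_t=A_3F_t^0A_4+o_p(1)$ in root mean square, where $A_3$, $A_4$ and their inverses are $O_p(1)$. The following two updates then make all principal angles $o_p(1)$, and Lemma B.1 applies. ∎

### Appendix C. Proof of Theorem 3

Constants are free of $\epsilon$, and $o_p(1)$ refers to fixed $\epsilon$ and a fixed number of updates. In each of the three modes, write $\xi$ for the true scalar parameter and $\nu$ for its law. Put
$$\chi_1=\xi/\mu_{a,2}^{1/2},\qquad\chi_2=\xi^2/\mu_{a,4}^{1/2}.$$
These are orthonormal in $L^2(\nu)$. The first two terms of $M=\sum_{d\ge1}\epsilon^d(rfc)^d/d!$ are $\lambda_1\chi_1^{\otimes3}$ and $\lambda_2\chi_2^{\otimes3}$, where $\lambda_1\asymp\epsilon$ and $\rho:=\lambda_2/\lambda_1=\kappa\epsilon$.

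Let $y_0$ and $y_1$ be the initial row loadings and factors. Let $y_2,y_3,\dots$ be the successive updates, each computed from the previous two.

**Step 1: the start.** For $n=0,1$, let $Z_{nd}$ be the inner product $\sum_i(y_n)_i\xi_i^d$ divided by the square root of the dimension. Put
$$\alpha_n=Z_{n1}/\mu_{a,2}^{1/2},\qquad\beta_n=Z_{n2}/\mu_{a,4}^{1/2},\qquad t_n=\rho|\beta_n/\alpha_n|.$$
The vector $(\alpha_0,\beta_0,\alpha_1,\beta_1)$ converges in law to $\mathcal N(0,\mathbb I_4)$. Let $\bar\xi$ bound $|\xi|$. We work on the event that
$$\min(|\alpha_0\alpha_1|,|\beta_0\beta_1|)\ge\epsilon^{1.9},\qquad|Z_{nd}|\le\epsilon^{-0.01}(2\bar\xi)^d\quad\text{for all }n,d.$$
Its complement has limiting probability $O\{\epsilon^{1.9}\log(1/\epsilon)\}=o(\epsilon^\varphi)$. On this event, each $|\alpha_n|$ and $|\beta_n|$ is at least $\epsilon^{1.91}/K$, and $t_0,t_1\in[\epsilon^4,\epsilon^{-1}]$.

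By Lemma B.2, up to scalars and $o_p(1)$, we have $y_2=\phi_2(c_j^0)+n_j$ and $y_3=\phi_3(r_i^0)$, where
$$\phi_2=\sum_d\frac{\epsilon^d}{d!}Z_{0d}Z_{1d}\,\xi^d,\qquad\phi_3=\sum_d\frac{\epsilon^d}{d!}Z_{1d}\,\nu(\phi_2\xi^d)\,\xi^d.$$
Here we used the conditional independence of the $n_j$. It gives $\operatorname{ave}n_j\psi(c_j^0)=o_p(1)$ uniformly over bounded sets of Lipschitz functions. It also gives $\operatorname{ave}n_j^2\ge1/3$ and $\operatorname{ave}|n_j|^3\le K$ w.p.a.1.

Write $\phi^o$ and $\phi^e$ for odd and even parts, and put $t_n=\rho\|\phi_n^e\|/\|\phi_n^o\|$ for $n\ge2$. Call a function *aligned* with $\chi$ if it is a multiple of a function uniformly within $\epsilon^{0.05}$ of $\chi$. Let $\theta=K\epsilon^{0.05}$.

In each of $\phi_2^o,\phi_2^e,\phi_3^o,\phi_3^e$, the first term of the series dominates, with relative error $O(\epsilon^{0.08})$. Thus the odd parts are aligned with $\chi_1$, the even parts are aligned with $\chi_2$, and
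$$(1-\theta)t_nt_{n-1}\le t_{n+1}\le(1+\theta)t_nt_{n-1},\qquad n=1,2.$$

**Step 2: later updates.** Normalize each $y_n$ to unit root mean square, and rescale $\phi_n$ accordingly. Suppose that $\phi_n$ and $\phi_{n-1}$ are bounded by $K$ and have aligned odd parts. The next update is $\Phi\{s(\xi)\}+o_p(1)$, where
$$s=\sum_d\frac{\epsilon^d}{d!}\nu(\phi_n\xi^d)\nu(\phi_{n-1}\xi^d)\,\xi^d$$
and $\Phi$ inverts $w\mapsto\operatorname{ave}B'(zw)z$, with $z=y_n\otimes y_{n-1}$.

We have $|b''(y)-1|\le K\min(1,|y|)$. Also, $z$ is within $o_p(1)$ in root mean square of an array with bounded third moment. Hence
$$\operatorname{ave}b''(zw)z^2=1+O(|w|)+o_p(1).$$
Since $\sup|s|\le K\epsilon$, it follows that $\Phi'=1+O(\epsilon)$ on the relevant range w.p.a.1. Before normalization, $\phi_{n+1}=\Phi\circ s$ therefore satisfies, pointwise,
$$\phi_{n+1}^o=\{1+O(\epsilon)\}s^o,\qquad\phi_{n+1}^e=s^e+O(\epsilon)(|s^e|+|s^o|).$$
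Uniformly in $\xi$,
$$s^o=\lambda_1\nu(\phi_n\chi_1)\nu(\phi_{n-1}\chi_1)\chi_1+O(\epsilon^3\|\phi_n^o\|\|\phi_{n-1}^o\|),$$
$$s^e=\lambda_2\nu(\phi_n\chi_2)\nu(\phi_{n-1}\chi_2)\chi_2+O(\epsilon^4\|\phi_n^e\|\|\phi_{n-1}^e\|).$$
Consequently $\phi_{n+1}^o$ is aligned, and
$$t_{n+1}\le(1+\theta)t_nt_{n-1}+K\epsilon^2.\tag{13}$$
If, in addition, $\phi_n^e$ and $\phi_{n-1}^e$ are aligned and $t_nt_{n-1}\ge\epsilon^{1.6}$, then $\phi_{n+1}^e$ is aligned and
$$t_{n+1}\ge(1-\theta)t_nt_{n-1}.\tag{14}$$

In that case, and also whenever $t_nt_{n-1}\le\epsilon^{-1/2}$, the normalized $\phi_{n+1}$ is uniformly within $\theta$ of the span of $\chi_1,\chi_2$. It is therefore bounded by a fixed $K$. By induction on the odd parts, the normalizing constants are bounded below by numbers depending only on $\epsilon$ and $n$. Hence the functions remain Lipschitz and the errors remain $o_p(1)$.

**Step 3: the dichotomy.** Put $J_n=t_{n+1}t_n^{1/\varphi}$. Since $\varphi^2=\varphi+1$,
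$$t_{n+1}t_n=J_nt_n^{1/\varphi^2},\qquad(t_{n+1}t_n)\,t_{n+1}^{1/\varphi}=J_n^\varphi,$$
where $1/\varphi^2<0.382$. Fix $\tau\in(0,1)$ and let $\epsilon$ be small.

Suppose first that $J_0\le1-\tau$. By induction with (13), we have $J_n\le1-\tau$, $t_n\le\epsilon^{-1}$, $t_{n+1}t_n\le\epsilon^{-0.382}$ and
$$J_{n+1}\le(1+\theta)J_n^\varphi+\epsilon\le(1-\tau/2)J_n+\epsilon.$$
After a number of steps depending only on $\epsilon$ and $\tau$, we have $J_n\le3\epsilon/\tau$. Then (13) gives $t_n\le\epsilon^{0.6}$ from two steps later, and $t_n\le3\epsilon^{1.2}$ from four steps later. The normalized iterates are then within $O(\theta)$ of $\pm\chi_1$. The angle $\vartheta$ in Lemma B.1 is free of $\epsilon$, so the run succeeds.

Suppose next that $J_0\ge1+\tau$. By induction with (14), the even parts stay aligned, $t_n\ge\epsilon^4$, $t_{n+1}t_n\ge J_n\epsilon^{1.53}$ and
$$J_{n+1}\ge(1-\theta)J_n^\varphi\ge(1+\tau/4)J_n.$$
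Thus $t_n\to\infty$. After a number of steps depending only on $\epsilon$ and $\tau$, we have $\omega\le\delta$, and the iterates are within $O(\theta)$ of $\pm\chi_2$.

The trial factor $\pm\lambda_2\chi_2$ then gives $\mathcal L^*\ge\{1-O(\theta)\}\lambda_2^2/2$. Maximizing the integrand of (3) pointwise gives $\Gamma\le\{1+O(\epsilon^2)\}\lambda_2^2/2$. Since $g=\Gamma$ for rank $(1,1)$, the run has entered $\mathcal T$ and is trapped.

**Step 4: the probability.** In the limit, $J_0=\rho^\varphi|\Xi_1||\Xi_0|^{1/\varphi}$, where $\Xi_0,\Xi_1$ are independent standard Cauchy variables. With $\pi$ now the circle constant, dominated convergence gives, for each $x>0$,
$$P(J_0>x)=\frac2\pi\,\mathbb E\arctan\frac{\rho^\varphi|\Xi_0|^{1/\varphi}}x\sim\frac{2\rho^\varphi}{\pi x}\,\mathbb E|\Xi_0|^{1/\varphi}=\frac{2\rho^\varphi}{\pi x\cos\{\pi/(2\varphi)\}}.$$
By Step 3, both quantities in the theorem lie between $P(J_0>1+\tau)-o(\epsilon^\varphi)$ and $P(J_0>1-\tau)+o(\epsilon^\varphi)$. Let $\epsilon\to0$ and then $\tau\to0$. ∎
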